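\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pops}{\mathcal{P}}
\newcommand{\med}{\mathtt{med}}
\newcommand{\rank}{\mathtt{rank}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Filter}{\texttt{FilteredCDF}}
\newcommand{\Exact}{\texttt{ExactCI}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\title{The Price of Exact Coverage in Non-parametric\\ Differentially Private Confidence Intervals for the Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without privacy, randomized order statistics give a confidence interval for the median whose coverage is exactly $1-\alpha$ for every continuous distribution. Drechsler et al.\ observed that non-parametric private intervals over-cover. They asked whether this is inherent and which assumptions remove it. We answer both questions. For private intervals that reach $K$ standard errors from the median, the least possible worst-case over-coverage in large samples is $\exp(-(\pi^2/8+o(1))K^2)$ as $K\to\infty$. This rate is the same under pure, concentrated and approximate differential privacy (with $\delta=o(1/n)$), and it does not improve as the privacy budget grows. Under pure or concentrated privacy, an interval with exact coverage is uninformative. Under $(\eps,\delta)$-privacy exact coverage is attainable, and it costs a factor $\Theta(\sqrt{\log(1/\delta)})$ in width. Finally, for densities bounded by $B$, over-coverage under $\rho$-concentrated privacy can be removed at no cost in width when $\log(nB)\ll\rho n$, and it persists when $\log(nB)\gg\rho n$.
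\end{abstract}

\section{Introduction}

A statistical agency that publishes a median income also publishes a margin of error, and users take the stated confidence level at face value. For the median they can do so under remarkably weak conditions. The number of observations below the median of a continuous distribution is binomial. A random choice between two pairs of order statistics therefore has coverage exactly $1-\alpha$, whatever the distribution and the sample size.

Drechsler, Globus-Harris, McMillan, Sarathy and Smith \cite{DGMSS} constructed differentially private (DP) intervals whose coverage is \emph{at least} $1-\alpha$ for every continuous distribution. In their experiments all of these intervals over-covered, sometimes by a wide margin. They asked whether over-coverage is inherent to non-parametric private intervals for the median, to what degree, and what must be assumed about the distribution to avoid it.

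The added noise does not settle the matter, since noise with a known distribution can be accounted for exactly. Indeed, any single candidate value for the median can be tested privately at exactly the nominal level \cite{AS}. We show that the obstruction appears when all candidate values have to be treated at once, and we determine its size.

We measure an interval by two numbers. Its \emph{coverage gap} $\Delta$ is the largest difference between its actual and nominal coverage over all continuous distributions. Its \emph{radius} $K$ is the distance from the median, in standard errors on the quantile scale, beyond which values are unlikely to be included. The non-private interval has $\Delta=0$ and constant radius. Our findings are as follows.

\begin{itemize}
\item Every private confidence set of radius $K$ has $\Delta\ge\exp(-(\pi^2/8+o(1))K^2)$, up to an additive $n\delta/2$. The bound has an explicit finite-sample form, and $\eps$ does not appear in it (Theorem~\ref{thm:lower}).
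\item The constant $\pi^2/8$ is sharp. It is attained by an interval that satisfies pure DP and never under-covers (Theorem~\ref{thm:filter}). For a small target gap, this interval is shorter by a factor $\pi/2$ than the one obtained by randomly discarding a conservative interval.
\item Under concentrated DP, an interval with exact coverage contains almost every point of the range with probability $1-\alpha$. When privacy noise and sampling error are of the same order, even a vanishing gap rules out the usual $n^{-1/2}$ width at \emph{every} distribution (Theorem~\ref{thm:every}).
\item Under $(\eps,\delta)$-DP, exact coverage is possible at every sample size. The optimal radius is of order $\sqrt{\log(1/\delta)}$ (Theorem~\ref{thm:exact}).
\item A bound $B$ on the density removes the gap when $\log(nB)=o(\rho n)$, and it does not help when $\rho n=o(\log(nB))$ (Theorem~\ref{thm:density}).
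\end{itemize}

Section~\ref{sec:prelim} gives the definitions and reviews earlier work. Section~\ref{sec:lower} explains the obstruction and states the lower bounds. Section~\ref{sec:alg} describes the two algorithms that match them, and Section~\ref{sec:assume} turns to distributional assumptions. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

We rescale the range of the data to $(0,1)$. Two datasets $d,d'\in(0,1)^n$ are neighbors if they differ in one record.

\begin{definition}[\cite{DMNS,BS}]
A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr(M(d)\in E)\le e^\eps\Pr(M(d')\in E)+\delta$ for all neighbors $d,d'$ and all events $E$. It is $\eps$-DP, or purely DP, if $\delta=0$. It satisfies $\rho$-concentrated DP ($\rho$-CDP) if the R\'enyi divergences obey $D_u(M(d)\|M(d'))\le u\rho$ for all neighbors and all $u>1$.
\end{definition}

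\begin{lemma}[\cite{BS}]\label{lem:cdp}
An $\eps$-DP mechanism is $\frac12\eps^2$-CDP. A $\rho$-CDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. CDP parameters add under adaptive composition. If $M$ is $\rho$-CDP and $d,d'$ differ in $k$ records, then $D_u(M(d)\|M(d'))\le u\rho k^2$ for all $u\ge1$, where $D_1$ is the Kullback--Leibler divergence.
\end{lemma}

\subsection{Confidence Intervals for the Median}

Let $\pops$ be the set of distributions on $(0,1)$ that have a density. We write $F_P$ for the CDF of $P$, $\med(P)$ for the midpoint of its set of medians, and $\rank_d(t)=\#\{i:d_i\le t\}$. Further, $Z$ is a standard normal variable, $\Phi$ is its CDF, and $z_\gamma=\Phi^{-1}(1-\gamma)$.

A \emph{confidence set} is a mechanism $M$ that outputs a subset of $(0,1)$, with each event $\{t\in M(d)\}$ measurable. It is a \emph{confidence interval} if the output is always an interval, possibly empty. Put
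\[
I_P(t)=\Pr(t\in M(d)),\qquad \cov(P)=I_P(\med(P)),
\]
where the probability is over both $d\sim P^n$ and the mechanism. Throughout, we fix $\alpha,\beta>0$ with $\alpha+\beta<1$ and a granularity $\theta\in(0,1/8]$, and we set
\[
s=\sqrt{\ln\big(1/(1-\alpha-\beta)\big)}.
\]

\begin{definition}\label{def:gap}
$M$ is \emph{valid} if $\cov(P)\ge1-\alpha$ for all $P\in\pops$. Its \emph{coverage gap} is
\[
\Delta(M)=\sup_{P\in\pops}|\cov(P)-(1-\alpha)|.
\]
It has \emph{radius} $K>0$ if $I_P(t)\le\beta$ for all $P\in\pops$ and all $t$ such that
\[
F_P(t-\theta)\ge\frac12+\frac K{2\sqrt n}\qquad\text{or}\qquad F_P(t+\theta)\le\frac12-\frac K{2\sqrt n}.
\]
\end{definition}

For a valid interval, $\Delta(M)$ is the worst-case over-coverage. Some accuracy requirement is needed, because returning the whole range with probability $1-\alpha$ and nothing otherwise has gap zero. The radius is a mild such requirement. It only concerns values that are wrong by $K$ standard errors in rank and by a further $\theta$ in value. A slack like $\theta$ cannot be avoided under privacy \cite{BNSV}.

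Without privacy, randomizing between two adjacent symmetric pairs of order statistics gives $\Delta=0$ with radius $z_{\alpha/2}+z_\beta+o(1)$; see \cite{ZZ} for exact intervals of this kind. The next lemma lets us ignore non-uniqueness of the median.

\begin{lemma}\label{lem:any}
If $P\in\pops$ and $F_P(t)=1/2$, then $|I_P(t)-(1-\alpha)|\le\Delta(M)$.
\end{lemma}
\begin{proof}
Let $P'$ have a positive density and median $t$. For $\sigma\in(0,1)$, the mixture $(1-\sigma)P+\sigma P'$ has unique median $t$, and its coverage is within $n\sigma$ of $I_P(t)$. Let $\sigma\to0$.
\end{proof}

\subsection{Related Work}

Karwa and Vadhan \cite{KV} gave finite-sample private intervals for a normal mean, together with lower bounds on their width. The intervals of \cite{DGMSS} for the median are distribution-free and conservative. Intervals that account only for the privacy noise in the sample median are studied in \cite{HLZKH}. Resampling methods \cite{CDK,SSVL,PSLM} give private intervals for many statistics, including the median, whose coverage approaches the nominal level under regularity conditions. Awan and Slavkovi\'c \cite{AS} obtained exact private tests and intervals for a proportion, and hence an exact private sign test. We know of no earlier lower bound on the coverage gap of private intervals for the median, and of no informative private interval with exact coverage for all continuous distributions.

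Our proofs draw on several existing ideas. It is classical that order-statistic intervals are conservative at atoms \cite{ST}. We use Ramsey's theorem in the way introduced by Alon, Livni, Malliaris and Moran \cite{ALMM} for private learning, and we combine it with the Hilbert-inequality argument for triangular matrices \cite{KP}. Kamath et al.\ \cite{KMRSSU} used analytic continuation to rule out unbiased mean estimation under pure DP. They also removed bias under approximate DP through a rare non-private correction. Theorems~\ref{thm:every}(a) and~\ref{thm:exact} apply these two ideas to coverage. The filter in Theorem~\ref{thm:filter} is a minimum-phase, or outer, function in the sense of classical Fourier analysis \cite{PW,Garnett}.

\section{Calibrating DP Confidence Intervals}\label{sec:lower}

\subsection{First attempts and the basic obstruction}

One might add a single noise variable $W$ to all ranks and report the set of $t$ for which $|\rank_d(t)+W-n/2|$ is small. This interval has exact coverage, but its endpoints are data points, so it is not private.

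A second attempt starts from a private interval with error probability of order $\Delta$ and discards it with probability close to $\alpha$. Such an interval reaches about $\sqrt{2\ln(1/\Delta)}$ standard errors, so this approach gives $\Delta=\exp(-(\frac12+o(1))K^2)$.

To see why some trade-off of this kind is forced, consider a population with mass $p$ far to the left and mass $1-p$ in a narrow lump. A private mechanism cannot resolve the inside of a suitably chosen lump. It includes each point of the lump with nearly the same probability $q(p)$, and $q$ is a polynomial of degree at most $n$. For \emph{every} $p<1/2$ the median lies in the lump, so $q$ must stay within about $\Delta$ of $1-\alpha$ on all of $[0,1/2]$. Yet $q$ must fall to $\beta$ by $p=1/2+K/(2\sqrt n)$. How flat $q$ can be under these constraints is a question of analytic continuation, and its answer produces the constant $\pi^2/8$.

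\subsection{A lower bound for every privacy level}

\begin{theorem}\label{thm:lower}
Let $M$ be an $(\eps,\delta)$-DP confidence set of radius $K$, where $\eps<\infty$ is arbitrary. Put $\bar K=K+2s$, and suppose $\bar K\le\sqrt n/2$. Then
\[
\Delta(M)+\frac{n\delta}2\ \ge\ \exp\left(-\frac{\pi^2}8\,\bar K^2\Big(1+\frac{2\bar K^2}n\Big)\right).
\]
If $M$ is $\rho$-CDP for some $\rho<\infty$, the bound holds with $\delta=0$.
\end{theorem}

The optimal gap is therefore discontinuous at $\eps=\infty$. It is zero without privacy, and it stays bounded away from zero over all finite $\eps$.

\subsection{The cost at well-behaved distributions}

Theorem~\ref{thm:lower} asks for accuracy at all distributions, including those with lumps. One might hope to detect lumps and widen the interval only when one is present. A small lump, however, cannot be detected privately.

\begin{theorem}\label{thm:every}
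\begin{enumerate}
\item[(a)] Let $M$ be a $\rho$-CDP confidence interval with $\Delta(M)=0$. Then $I_P(t)=1-\alpha$ for every $P\in\pops$ and all but countably many $t\in(0,1)$. In particular, the expected length of $M$ is always a fraction $1-\alpha$ of the whole range.
\item[(b)] Let $M_n$ be $\rho_n$-CDP confidence intervals with $\rho_n=O(1/n)$ and $\Delta(M_n)\to0$. Then for every $P\in\pops$, the probability mass of the interval satisfies $\sqrt n\,\E\big[P(M_n(d))\big]\to\infty$.
\end{enumerate}
\end{theorem}

If $P$ has a bounded density, part (b) says that the expected length is of larger order than $n^{-1/2}$. By contrast, the median of a well-behaved distribution can still be estimated at rate $n^{-1/2}$ when $\rho_n$ is of order $1/n$ \cite{TVZ}.

Drechsler et al.\ also asked whether private estimates of the median must be biased. For odd $n$, the sample median is at least $\med(P)$ with probability exactly $1/2$. No CDP estimator shares this property.

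\begin{corollary}
If $T$ is a $\rho$-CDP estimator with values in $(0,1)$, then $\Pr(T\ge\med(P))\ne1/2$ for some $P\in\pops$.
\end{corollary}
\begin{proof}
Otherwise $(0,T]$ has gap zero for $\alpha=1/2$. By Theorem~\ref{thm:every}(a), $\Pr(T\ge t)=1/2$ for all but countably many $t$. This fails as $t\to0$.
\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{Confidence intervals based on a filtered CDF, \Filter}

\Filter\ post-processes a noisy histogram. For each cell it computes an inclusion probability from the noisy sign statistics at the two ends of the cell. It then draws a random interval with exactly these inclusion probabilities.

If the inclusion probability were a step function of the sign statistic, the Gaussian tail of the sampling error would leave a gap of about $e^{-K^2/2}$. We add a small oscillating term to a smoothed step. This term cancels the tail simultaneously for all positions of the median within its cell. Its total variation is small, which is what allows the output to remain an interval.

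\begin{theorem}\label{thm:filter}
For every $\eta\in(0,1)$ there is $K_0=K_0(\alpha,\beta,\eta)$ with the following property. Let $K\ge K_0$ and $\eps_n\sqrt n\to\infty$. Then for all large $n$, \Filter\ is a valid $\eps_n$-DP confidence interval of radius $K$ with
\[
\Delta\le\exp\big(-(1-\eta)\pi^2K^2/8\big).
\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:filter}, together with Lemma~\ref{lem:cdp}, give our main result.

\begin{corollary}\label{cor:main}
Fix $\eps>0$ or $\rho>0$, and impose $\eps$-DP, $\rho$-CDP, or $(\eps,\delta_n)$-DP with $n\delta_n\to0$. Let $\Delta_n(K)$ be the infimum of $\Delta(M)$ over valid private confidence intervals of radius $K$. Then both $\liminf_n\Delta_n(K)$ and $\limsup_n\Delta_n(K)$ are
\[
\exp\big(-(\pi^2/8+o(1))K^2\big)\qquad\text{as }K\to\infty.
\]
The same holds if arbitrary confidence sets and under-coverage are allowed.
\end{corollary}

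Equivalently, the optimal radius for a small gap $\Delta$ is $(\frac2\pi+o(1))\sqrt{2\ln(1/\Delta)}$.

\subsection{Confidence intervals with exact coverage, \Exact}

\Exact\ runs a very conservative pure DP interval on half of the data and keeps it with probability $1-\alpha$. The coverage then falls short of $1-\alpha$ by a tiny amount that depends on $P$.

With a known probability, the population median lies in the middle spacing of the full sample. On that event, resampling from the two sides of the spacing reproduces the distribution of a half-sample exactly. This gives an unbiased estimate of the shortfall. The algorithm makes up the shortfall by outputting a piece of the middle spacing, which it needs to do with probability at most $\delta$.

\begin{theorem}\label{thm:exact}
Let $n\ge2$, $\eps>0$ and $0<\delta\le\min(\alpha,\beta/2)$. Then \Exact\ is an $(\eps,\delta)$-DP confidence interval with $\cov(P)=1-\alpha$ for every $P\in\pops$. Its radius is
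\[
O\left(\sqrt{\ln(n/\delta)}+\frac{\ln(n/(\delta\theta))}{\eps\sqrt n}\right).
\]
For fixed $\eps$, large $n$ and $e^{-n}\le\delta\le n^{-2}$, the optimal radius of an $(\eps,\delta)$-DP confidence set with exact coverage is $\Theta(\sqrt{\ln(1/\delta)})$.
\end{theorem}

The factor $\sqrt{\ln(1/\delta)}$ multiplies the \emph{sampling} error, so it does not become negligible as $n$ or $\eps$ grows.

Both algorithms return the empty interval with probability close to $\alpha$. Some such waste is forced. If $P$ is a narrow lump at a point given by Lemma~\ref{lem:blind}, a CDP interval contains all of the lump or none of it, except with probability $o(1)$. An interval with gap $\Delta$ must then miss the entire support of $P$ with probability at least $\alpha-\Delta-o(1)$.

\section{Distributional Assumptions}\label{sec:assume}

Narrow lumps cause the gap, so the natural assumption is an upper bound on the density. Let $\pops_B$ consist of the distributions in $\pops$ with density at most $B$. Define $\Delta_B(M)$ like $\Delta(M)$, with the supremum restricted to $\pops_B$.

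\begin{theorem}\label{thm:density}
Let $B=B_n\ge4$ and $\rho=\rho_n>0$.
\begin{enumerate}
\item[(a)] Suppose $\rho n/\ln(nB)\to\infty$. Then there are $\rho$-CDP confidence intervals $M_n$, valid on all of $\pops$, with radius $z_{\alpha/2}+z_\beta+o(1)$ and $\Delta_B(M_n)\to0$.
\item[(b)] Suppose $\rho n/\ln(nB)\to0$. Let $M_n$ be $\rho$-CDP confidence intervals that satisfy the radius-$K$ condition for all $P\in\pops_B$. Then
\[
\liminf_n\Delta_B(M_n)\ge\exp\big(-\pi^2(K+2s)^2/8\big).
\]
\end{enumerate}
\end{theorem}

For fixed $\rho$, a density bound of $e^{o(n)}$ thus restores nominal coverage in the limit, at the non-private radius. Neither smoothness nor a lower bound on the density is needed. Part (a) uses the union-bound construction of \cite{DGMSS} with a finer grid and a more economical search. Part (b) shows that no interval succeeds under a substantially weaker density bound.

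\section{Conclusion}

Over-coverage is inherent to non-parametric private intervals for the median under pure and concentrated DP. Under approximate DP it can be removed, at the price of a factor $\sqrt{\log(1/\delta)}$ in width. Its source is that a private mechanism must treat some continuous distributions as if they had atoms.

These results have limits. The unavoidable gap is a worst-case quantity and decays very quickly with the radius. Our bounds do not explain the several percentage points seen on log-normal data in \cite{DGMSS}, and Theorem~\ref{thm:density}(a) shows that over-coverage at bounded densities is avoidable in large samples. Our algorithms establish what is attainable, and we have not evaluated them at practical sample sizes. The exact optimal gap at moderate $K$ and the sharp constant in Theorem~\ref{thm:exact} remain open.

\begin{thebibliography}{99}\small
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
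\bibitem{AS} J. Awan and A. Slavkovi\'c. Differentially private inference for binomial data. \emph{Journal of Privacy and Confidentiality}, 10(1), 2020.
\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.
\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{CDK} K. Chadha, J. Duchi and R. Kuditipudi. Resampling methods for private statistical inference. Preprint, 2024.
\bibitem{DGMSS} J. Drechsler, I. Globus-Harris, A. McMillan, J. Sarathy and A. Smith. Non-parametric differentially private confidence intervals for the median. arXiv:2106.10333, 2021.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{Garnett} J. B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.
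\bibitem{HLZKH} T. Humphries, T. Li, S. Zhang, K. Knopf and X. He. Interpreting the error of differentially private median queries through randomization intervals. arXiv:2604.07581, 2026.
\bibitem{KMRSSU} G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke and J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.
\bibitem{KK} R. M. Karp and R. Kleinberg. Noisy binary search and its applications. \emph{SODA}, 2007.
\bibitem{KV} V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. \emph{ITCS}, 2018.
\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34, 1970.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{PW} R. Paley and N. Wiener. \emph{Fourier Transforms in the Complex Domain}. AMS, 1934.
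\bibitem{PSLM} S. Pandey, P. Sarkar, P.-L. Loh and D. Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.
\bibitem{ST} H. Scheff\'e and J. W. Tukey. Non-parametric estimation I: validation of order statistics. \emph{Annals of Mathematical Statistics}, 16, 1945.
\bibitem{SSVL} T. Shoham, M. Shenfeld, N. Velner-Harris and K. Ligett. Differentially private nonparametric confidence intervals under minimal distributional assumptions. arXiv:2511.01303, 2025.
\bibitem{TVZ} C. Tzamos, E.-V. Vlatakis-Gkaragkounis and I. Zadik. Optimal private median estimation under minimal distributional assumptions. arXiv:2011.06202, 2020.
\bibitem{ZZ} R. Zieli\'nski and W. Zieli\'nski. Best exact nonparametric confidence intervals for quantiles. \emph{Statistics}, 39, 2005.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Details: The lower bound for every privacy level}

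We call $q$ a \emph{Bernstein polynomial} if $q(p)=\sum_{k=0}^n\phi_k\binom nkp^k(1-p)^{n-k}$ with all $\phi_k\in[0,1]$. For fixed $n$ these polynomials form a compact set. For any distributions $P',P''$ and any $t$, the map $p\mapsto I_{pP'+(1-p)P''}(t)$ is one of them. Put
\[
p_n(z)=\tfrac12\big(1+\tanh(z/\sqrt n)\big).
\]

\begin{lemma}\label{lem:growth}
If $q$ is a Bernstein polynomial, then $G(z)=q(p_n(z))-(1-\alpha)$ is analytic for $|\im z|<\pi\sqrt n/2$, and there $|G(z)|\le\cos(\im z/\sqrt n)^{-n}$.
\end{lemma}
\begin{proof}
Since $|\phi_k-(1-\alpha)|\le1$, we have $|G|\le(|p_n|+|1-p_n|)^n$. With $u=z/\sqrt n$,
\[
|p_n|+|1-p_n|=\frac{\cosh(\re u)}{|\cosh u|}\le\frac1{\cos(\im u)},
\]
because $\re\cosh u=\cosh(\re u)\cos(\im u)$.
\end{proof}

\subsection{From a private confidence set to a flat polynomial}

\begin{lemma}\label{lem:ramsey}
Let $M$ be an $(\eps,\delta)$-DP confidence set of radius $K$. There is a Bernstein polynomial $q$ such that
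\[
|q(p)-(1-\alpha)|\le\Delta(M)+\tfrac{n\delta}2\quad\text{for }0\le p\le\tfrac12,
\qquad
q(p)\le\beta\quad\text{for }\tfrac12+\tfrac K{2\sqrt n}\le p\le1.
\]
\end{lemma}

\begin{proof}
Permuting the input at random affects neither privacy nor $I_P$, so we may assume that $M$ is symmetric. Let $Q$ be uniform on $(0,1/4)$. Fix points $1/2=t_1<t_2<\dots<1$, and let $U_j$ be uniform on $(t_j,t_{j+1})$. Thus $U_j$ lies to the left of $t_\ell$ if $j<\ell$, and to the right if $j>\ell$.

For a set $S$ of $k\le n$ indices, let $M_S$ be the law of the output when the input consists of one draw from each $U_j$ with $j\in S$ and $n-k$ draws from $Q$, all independent. For $\ell\notin S$, let $u(S,\ell)$ be the $M_S$-probability that the output contains $t_\ell$.

\emph{Step 1: only ranks matter.} Fix $\tau>0$. For each $0\le i\le k\le n$, color each $(k+1)$-set $T$ of indices by $\lfloor u(T\setminus\{\ell\},\ell)/\tau\rfloor$, where $\ell$ is the $(i+1)$-st smallest element of $T$. These are finitely many colorings with finitely many colors. By Ramsey's theorem, all of them are constant on some infinite set of indices. We keep only those indices and renumber them. There are then numbers $\phi(k,i)\in[0,1]$ such that
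\begin{equation}\label{eq:hom}
\phi(k,i)\le u(S,\ell)\le\phi(k,i)+\tau\qquad\text{whenever }|S|=k\text{ and }\#\{j\in S:j<\ell\}=i.
\end{equation}

\emph{Step 2: ranks hardly matter.} We claim that
\begin{equation}\label{eq:step}
|\phi(k,i+1)-\phi(k,i)|\le\delta+\tau\qquad(0\le i<k).
\end{equation}
Take a block of $N$ consecutive indices. Let $S_0$ consist of $i$ indices below the block and $k-i-1$ indices above it. For $j$ in the block put $M_j=M_{S_0\cup\{j\}}$, and let $M_*$ be any one of these laws.

The corresponding inputs can be coupled as neighbors, so $M_j(E)\le e^\eps M_*(E)+\delta$ for all $E$. Hence the measure $\min(M_j,e^\eps M_*)$ has mass at least $1-\delta$. Let $f_j\in[0,e^\eps]$ be its density with respect to $M_*$, and let $g_\ell$ be the indicator that the output contains $t_\ell$. For $j\ne\ell$ in the block, the inner product in $L^2(M_*)$ satisfies
\[
u(S_0\cup\{j\},\ell)-\delta\le\langle f_j,g_\ell\rangle\le u(S_0\cup\{j\},\ell).
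\]
By \eqref{eq:hom}, for all $j<\ell$ in the block, $\langle f_j,g_\ell\rangle-\langle f_\ell,g_j\rangle$ is within $\delta+\tau$ of $\phi(k,i+1)-\phi(k,i)$.

Hilbert's inequality states that $|\sum_{j\ne\ell}a_jb_\ell/(\ell-j)|\le\pi\|a\|_2\|b\|_2$. Applying it at each output and integrating gives
\[
\bigg|\sum_{j<\ell}\frac{\langle f_j,g_\ell\rangle-\langle f_\ell,g_j\rangle}{\ell-j}\bigg|\le\pi e^\eps N.
\]
On the other hand, $\sum_{j<\ell}1/(\ell-j)\sim N\ln N$. Dividing by this sum and letting $N\to\infty$ proves \eqref{eq:step}.

\emph{Step 3: the polynomial.} Let $q_\tau(p)=\E\,\phi(k,0)$ with $k\sim\Bin(n,1-p)$. This is a Bernstein polynomial. Take $\ell=N+1$, and let $U_-$ and $U_+$ be the uniform mixtures of $U_1,\dots,U_N$ and of $U_{N+2},\dots,U_{2N+1}$.

For $p\le1/2$, consider $P=pQ+(\frac12-p)U_-+\frac12U_+$. It has $F_P(t_\ell)=1/2$. In a sample from $P$, let $k$ count the draws not from $Q$, and let $i$ count the draws from $U_-$. No $U_j$ is used twice, except with probability at most $n^2/N$. By \eqref{eq:hom}, \eqref{eq:step} and $\E i\le n/2$,
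\[
|I_P(t_\ell)-q_\tau(p)|\le\tau+\frac{n(\delta+\tau)}2+\frac{n^2}N.
\]
Applying Lemma~\ref{lem:any} and letting $N\to\infty$ gives $|q_\tau(p)-(1-\alpha)|\le\Delta(M)+\tau+n(\delta+\tau)/2$.

For $p\ge\frac12+\frac K{2\sqrt n}$, consider $P=pQ+(1-p)U_+$. Now $i=0$ and $F_P(t_\ell-\theta)=p$. So $q_\tau(p)\le I_P(t_\ell)+n^2/N\le\beta+n^2/N$ for every $N$.

Any limit point $q$ of $q_\tau$ as $\tau\to0$ has the stated properties.
\end{proof}

\subsection{How flat the polynomial can be}

\begin{lemma}\label{lem:extrap}
Let $K_1,s>0$, $\lambda\ge1$ and $a=\frac\pi2(K_1+s)$. Let $G$ be analytic in a neighborhood of the strip $|\im z|\le a$, with $|G(z)|\le e^{\lambda(\im z)^2/2}$ on the strip. Suppose that $|G|\le\Delta$ on $(-\infty,0]$ and $|G|\ge e^{-s^2}$ on $[K_1,K_1+s]$. Then
\[
\Delta\ge\exp\big(-\lambda\pi^2(K_1+2s)^2/8\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat $\Delta>0$. For $\re w>0$ define
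\[
\zeta(w)=\frac1\pi\int_{-a}^a\frac{u^2}{u^2+w^2}\,du=\frac1\pi\int_{-a}^a\frac{u}{u+iw}\,du.
\]
From the second expression,
\[
\im\zeta(\sigma+iv)=-\frac1\pi\int_{-a}^a\frac{\sigma\,u}{(u-v)^2+\sigma^2}\,du,
\]
which is the Poisson integral of $-u\mathbf 1_{|u|<a}$. Therefore $|\im\zeta|\le a$, and $\im\zeta(w)\to-v$ as $w\to iv$ with $|v|<a$. If $|v|>a$, the first expression shows that $\zeta(w)$ tends to a negative real number as $w\to iv$. Finally,
\[
\zeta(s)=\frac2\pi\Big(a-s\arctan\frac as\Big)\in[K_1,K_1+s].
\]

So $G\circ\zeta$ is bounded and analytic in the right half-plane. Its boundary modulus at $iv$ is at most $e^{\lambda v^2/2}$ for $|v|<a$, and at most $\Delta$ for $|v|>a$. The log-modulus of a bounded analytic function is at most the Poisson integral of its boundary values \cite[Chapter II]{Garnett}. At $w=s$ this gives
\[
-s^2\le\frac1\pi\int_{-a}^a\frac{\lambda v^2}2\,\frac{s\,dv}{s^2+v^2}+\frac2\pi\arctan\Big(\frac sa\Big)\ln\Delta
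\le\frac{\lambda sa}\pi+\frac2\pi\arctan\Big(\frac sa\Big)\ln\Delta.
\]
Using $\arctan x\ge x/(1+x^2/3)$, $\lambda\ge1$ and $a\ge\pi s/2$, we obtain
\[
\ln\frac1\Delta\le\frac\lambda2(a+\pi s)\Big(a+\frac{s^2}{3a}\Big)\le\frac\lambda2(a^2+\pi sa+s^2)\le\frac\lambda2\Big(a+\frac{\pi s}2\Big)^2=\frac{\lambda\pi^2}8(K_1+2s)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $q$ from Lemma~\ref{lem:ramsey} and $G$ from Lemma~\ref{lem:growth}, and let $K_1=\sqrt n\artanh(K/\sqrt n)$. Then $|G|\le\Delta(M)+n\delta/2$ on $(-\infty,0]$, and $G\le-e^{-s^2}$ on $[K_1,\infty)$.

Put $x=\bar K/\sqrt n\le1/2$ and $r=\artanh(x)/x$. Then $r\le\min(1.1,\,1+4x^2/9)$ and $K_1+2s\le r\bar K$. Hence $a=\frac\pi2(K_1+s)$ satisfies $a^2/n\le3x^2<1$. For $|y|\le1$ we have $-\ln\cos y\le\frac{y^2}2(1+\frac{y^2}4)$. So Lemma~\ref{lem:extrap} applies with $\lambda=1+3x^2/4$. The bound follows because $\lambda r^2\le1+2x^2$ for $x\le1/2$.

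For a CDP mechanism, use Lemma~\ref{lem:cdp} and let $\delta\to0$.
\end{proof}

\section{Details: The cost at well-behaved distributions}

\begin{lemma}\label{lem:blind}
Let $M$ be a $\rho$-CDP confidence interval. For all but countably many $t\in(0,1)$,
\[
\lim_{\tau\to0}\ \sup_d\ \Pr\big(M(d)\text{ has an endpoint in }[t,t+\tau]\big)=0.
\]
\end{lemma}
\begin{proof}
Fix a dataset $d_0$. By Lemma~\ref{lem:cdp} with $u=2$ and the Cauchy--Schwarz inequality, $\Pr(M(d)\in E)\le e^{\rho n^2}\Pr(M(d_0)\in E)^{1/2}$ for all $d$ and $E$. It therefore suffices to exclude the atoms of the two endpoints of $M(d_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Fix $P\in\pops$, a point $t$ as in Lemma~\ref{lem:blind}, and $w\in(0,1/2)$. Write $P=F_P(t)P_-+(1-F_P(t))P_+$, where $P_-,P_+\in\pops$ are carried by $(0,t)$ and $(t,1)$. Let $U$ be uniform on $(t,t+\tau)$, and put
\[
P_p=(1-w)\big(pP_-+(1-p)P_+\big)+wU.
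\]
The map $p\mapsto I_{P_p}(t)$ is a Bernstein polynomial.

If $|p-\frac12|\le w/2$, then $(1-w)p<\frac12<(1-w)p+w$. So $F_{P_p}(t')=\frac12$ for some $t'\in[t,t+\tau]$. An interval with no endpoint in $[t,t+\tau]$ contains both of $t,t'$ or neither.

If $p=F_P(t)$, samples from $P_p$ and $P$ can be coupled to differ in at most $nw$ records on average. By Pinsker's inequality, each changed record moves the output law by at most $\sqrt\rho$ in total variation.

Let $\tau\to0$ along a subsequence. By Lemmas~\ref{lem:any} and~\ref{lem:blind}, we obtain a Bernstein polynomial $q$ with
\begin{equation}\label{eq:local}
|q(p)-(1-\alpha)|\le\Delta(M)\ \text{ for }|p-\tfrac12|\le\tfrac w2,\qquad|q(F_P(t))-I_P(t)|\le nw\sqrt\rho.
\end{equation}

(a) If $\Delta(M)=0$, then $q\equiv1-\alpha$. So $|I_P(t)-(1-\alpha)|\le nw\sqrt\rho$, and we let $w\to0$.

(b) Fix $K,v>0$. Let $t_n$ be any points that are non-exceptional for $M_n$ and satisfy $|F_P(t_n)-\frac12|\le K/(2\sqrt n)$. Apply \eqref{eq:local} with $w=v/\sqrt n$, and let $G_n$ be the resulting functions of Lemma~\ref{lem:growth}. They are uniformly bounded on each disc for large $n$, and $|G_n|\le\Delta(M_n)\to0$ on $[-v,v]$. By Vitali's theorem, $G_n\to0$ uniformly on compact sets.

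The points $p_n^{-1}(F_P(t_n))$ are bounded, so
\[
\limsup_n|I_P(t_n)-(1-\alpha)|\le v\limsup_n\sqrt{n\rho_n}.
\]
Since $v$ is arbitrary, $I_P\to1-\alpha$ uniformly over such points. They form a set of $P$-mass $K/\sqrt n$. As $\E[P(M_n(d))]=\int I_P\,dP$, we get $\liminf_n\sqrt n\,\E[P(M_n(d))]\ge(1-\alpha)K$. This holds for every $K$.
\end{proof}

\section{Details: Confidence intervals based on a filtered CDF, \Filter}

\subsection{The filter}

\begin{lemma}\label{lem:filter}
Fix $\eta\in(0,1)$. For all large $a$ there are a number $k_a\in(0,(1+\eta)^2\,2a/\pi]$ and a smooth real function $h_a$, with $h_a(-\infty)=0$ and $h_a(\infty)=1$, such that:
\begin{enumerate}
\item[(i)] the total variation $e_a$ of the function $z\mapsto h_a(z)-\Phi((z-k_a)/\sqrt\eta)$ tends to $0$ as $a\to\infty$;
\item[(ii)] $|\E\,h_a(x+Z)|\le e^{-a^2/2}$ for all $x\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
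Write $\hat f(\omega)=\int e^{-i\omega x}f(x)\,dx$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:l1}
\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2.
\end{equation}
Constants $C$ below depend only on $\eta$.

Choose a smooth even function $b$ with compact support in $(-1,1)$ such that $b(u)=1-u^2$ near $0$, $b(u)\le1-u^2$ on $[-1,1]$, and
\[
\kappa:=\frac2\pi\int_0^\infty\frac{1-b(u)}{u^2}\,du\le(1+\eta)\frac4\pi.
\]
This is possible because $(1-u^2)_+$ gives exactly $4/\pi$, and we may cut it off smoothly near $\pm1$.

Let $\check b$ be the even Schwartz function with Fourier transform $b$. Put $\psi=2\check b\,\mathbf 1_{(0,\infty)}$ and $m=\hat\psi$. Then $m$ is smooth with bounded derivatives, $m,m'\in L^2$, and
\[
\re m=b,\qquad m(0)=1,\qquad m'(0)=-i\int|x|\,\check b(x)\,dx=-i\kappa,\qquad m''(0)=b''(0)=-2.
\]
The third identity uses $|x|=\frac2\pi\int_0^\infty(1-\cos ux)u^{-2}\,du$.

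Set $L=(1+\eta)a^2/2$ and $k_a=L\kappa/a$, which lies in the stated range. With $\psi_a(x)=a\psi(ax)$, the finite signed measure
\[
\mu=e^{-L}\sum_{j\ge0}\frac{L^j}{j!}\,\psi_a^{*j}
\]
is carried by $[0,\infty)$, and $\hat\mu(\omega)=\exp(L(m(\omega/a)-1))$. Let $\chi$ be a smooth even function with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ near the support of $b$. Define $\nu$ by
\[
\hat\nu(\omega)=\hat\mu(\omega)\,\chi(\omega/a)\,e^{\omega^2/2}.
\]
Then $\nu$ is a real Schwartz function with integral $1$. Put $h_a(z)=\int_{-\infty}^z\nu$.

(i) We have
\[
e^{ik_a\omega}\hat\nu(\omega)=\chi(\omega/a)\exp\Big(L\big[m(\omega/a)-1-m'(0)\omega/a\big]+\frac{\omega^2}2\Big).
\]
By Taylor's theorem, this function and its derivative converge pointwise to $e^{-\eta\omega^2/2}$ and its derivative. For $|\omega|\le a$, the real part of the bracket is $b(\omega/a)-1\le-\omega^2/a^2$. So the function is bounded in modulus by $e^{-\eta\omega^2/2}$. Since $m''$ is bounded, its derivative is bounded by $C(1+|\omega|)e^{-\eta\omega^2/2}$. By dominated convergence and \eqref{eq:l1}, $\nu(\cdot+k_a)$ converges in $L^1$ to the $\mathcal N(0,\eta)$ density. This is (i).

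(ii) Let $\varphi$ be the standard normal density. The Fourier transform of $\mu-\nu*\varphi$ is
\[
\hat\mu(\omega)\big(1-\chi(\omega/a)\big)=e^{-L}\big(1+r(\omega/a)\big),\qquad r=(1-\chi)(e^{Lm}-1)-\chi.
\]
On the support of $1-\chi$, the function $m$ is purely imaginary. There $|e^{Lm}|=1$ and $|e^{Lm}-1|\le L|m|$. Hence $\|r\|_2+\|r'\|_2\le CL$. By \eqref{eq:l1} and scaling, $r(\omega/a)$ is the transform of a function of $L^1$ norm at most $CL$.

It follows that $\mu-\nu*\varphi$ has total variation norm at most $(1+CL)e^{-L}$, which is below $e^{-a^2/2}$ for large $a$. Now $\E\,h_a(x+Z)$ is the mass that $\nu*\varphi$ gives to $(-\infty,x)$. For $x\le0$, the measure $\mu$ vanishes on this set.
\end{proof}

\subsection{The algorithm}

Given $\eta$ as in Theorem~\ref{thm:filter}, choose $\eta_1\in(0,1)$ with $(1+\eta_1)^{-6}>1-\eta$. Apply Lemma~\ref{lem:filter} with $\eta_1$ and $a=\pi K/(2(1+\eta_1)^3)$, so that $k_a\le K/(1+\eta_1)$. Put
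\[
h=h_a,\qquad\Delta_0=e^{-a^2/2},\qquad c=1-\alpha-\beta/2.
\]
\Filter\ proceeds as follows.
\begin{enumerate}
\item Divide the range into $J=\lceil1/\theta\rceil$ cells $(\frac{j-1}J,\frac jJ]\cap(0,1)$. Add independent Laplace noise of scale $2/\eps$ to each cell count. Let $\tilde N_j$ be the sum of the first $j$ noisy counts.
\item Set $Y_0=-\infty$, $Y_J=\infty$, and $Y_j=\max_{1\le i\le j}(2\tilde N_i-n)/\sqrt n$ for $0<j<J$.
\item For $1\le j\le J$, compute $\phi_j=1-\alpha+3\Delta_0-c\big(h(Y_{j-1})+h(-Y_j)\big)$.
\item Output a random run of consecutive cells, possibly empty, that contains cell $j$ with probability $\phi_j$.
\end{enumerate}
Only Step 1 touches the data, so the algorithm is $\eps$-DP.

\begin{lemma}
If $K$ is large enough, Step 4 is feasible for every outcome of Step 1.
\end{lemma}
\begin{proof}
Let $h_0(z)=\Phi((z-k_a)/\sqrt{\eta_1})$. Since $Y_{j-1}\le Y_j$ and $k_a>0$, we have $h_0(Y_{j-1})+h_0(-Y_j)\le1$. So $\phi_j\ge\beta/2-2e_a\ge0$.

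Put $\phi_0=0$ and $V=\sum_{j=1}^J(\phi_j-\phi_{j-1})_+$. Note that $\phi_1=\beta/2+3\Delta_0+c\big(h(-Y_0)-h(-Y_1)\big)$. As $j$ increases from $0$, the upward jumps of $-c\,h(-Y_j)$ add up to at most $c(1+e_a)$. Those of $-c\,h(Y_{j-1})$ add up to at most $ce_a$. Therefore
\[
V\le\beta/2+3\Delta_0+c(1+2e_a)\le1-\alpha+3\Delta_0+2e_a\le1.
\]
Give each run of cells a probability equal to the Lebesgue measure of the set of levels $y>0$ at which it is a maximal run of $\{j:\phi_j>y\}$. These probabilities add up to $V$, and those of the runs containing cell $j$ add up to $\phi_j$. Output the empty interval with the remaining probability $1-V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Let $g(x)=\E\,h(x+Z)$. Put $x_0=-\infty$, $x_J=\infty$, and $x_j=\sqrt n\,(2F_P(j/J)-1)$ for $0<j<J$. We claim that, as $n\to\infty$,
\begin{equation}\label{eq:clt}
\sup_{P,\,j}\big|\E\,h(\pm Y_j)-g(\pm x_j)\big|\to0.
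\end{equation}
For $0<j<J$, the noiseless statistic $(2\,\rank_d(j/J)-n)/\sqrt n$ is nondecreasing in $j$. So $Y_j$ differs from it by at most $2/\sqrt n$ times the total absolute noise, which tends to $0$ in probability. The noiseless statistic has mean $x_j$ and variance at most $1$.

Given any sequence of distributions, pass to a subsequence along which $x_j\to x\in[-\infty,\infty]$. If $x$ is finite, $Y_j$ converges in law to $x+Z$. Otherwise $Y_j\to x$ in probability. Since $h$ and $g$ are continuous on $[-\infty,\infty]$, \eqref{eq:clt} follows.

Thus, uniformly over $P$ and over $t$ in cell $j$,
\[
I_P(t)=\E\,\phi_j=1-\alpha+3\Delta_0-c\big(g(x_{j-1})+g(-x_j)\big)+o(1).
\]

\emph{Coverage.} If $t=\med(P)$, then $x_{j-1}\le0\le x_j$. By Lemma~\ref{lem:filter}(ii), $1-\alpha\le\cov(P)\le1-\alpha+6\Delta_0$ for all large $n$. For large $K$, our choice of $\eta_1$ gives $6\Delta_0\le\exp(-(1-\eta)\pi^2K^2/8)$.

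\emph{Radius.} If $t$ satisfies one of the two conditions in Definition~\ref{def:gap}, then $x_{j-1}\ge K$ or $-x_j\ge K$. By Lemma~\ref{lem:filter}(i),
\[
I_P(t)\le1-\alpha+3\Delta_0-c\,\Phi\Big(\frac{K-k_a}{\sqrt{1+\eta_1}}\Big)+2e_a+o(1).
\]
Apart from the $o(1)$ term, the right side tends to $\beta/2$ as $K\to\infty$. So $I_P(t)\le\beta$ for $K\ge K_0$ and all large $n$.
\end{proof}

\section{Details: Confidence intervals with exact coverage, \Exact}

We first record a standard subroutine that privately brackets the central order statistics.

\begin{lemma}\label{lem:bracket}
Let $r\ge0$ and $\theta',\gamma\in(0,1/2]$. There is an interval-valued mechanism $A$ such that for every $y\in(0,1)^m$, with probability at least $1-\gamma$:
\begin{enumerate}
\item[(i)] $A(y)$ contains every $t\in(0,1)$ with $|\rank_y(t)-m/2|\le r$;
\item[(ii)] every $t\in A(y)$ satisfies $\rank_y(t-\theta')\le m/2+r+R$ and $\rank_y(t+\theta')\ge m/2-r-R$.
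\end{enumerate}
We can make $A$ $\eps$-DP with $R=O(1+\eps^{-1}\ln(1/(\theta'\gamma)))$, or $\rho$-CDP with $R=O\big(1+\sqrt{\ln(1/\theta')\ln(1/\gamma)/\rho}\big)$.
\end{lemma}

\begin{proof}
Let $J=\lceil1/\theta'\rceil$. Put $c_0=-\infty$, $c_J=\infty$, and $c_j=\rank_y(j/J)$ for $0<j<J$. Say that $j\in\{1,\dots,J\}$ is \emph{$\sigma$-close} to $k$ if $c_{j-1}\le k+\sigma$ and $c_j\ge k-\sigma$. Suppose that $j_\pm$ are $\sigma$-close to $m/2\pm(r+\sigma+1)$. Then $A(y)=[(j_--1)/J,\,j_+/J]\cap(0,1)$ satisfies (i) and (ii) with $R=2\sigma+1$. It remains to find a $\sigma$-close index with probability $1-\gamma/2$, using half of the privacy budget.

The distance from $k$ to $[c_{j-1},c_j]$ has sensitivity at most $1$ and vanishes for some $j$. So for pure DP, the exponential mechanism \cite{MT} achieves $\sigma=(4/\eps)\ln(2J/\gamma)$.

For CDP we use the following result of Karp and Kleinberg \cite{KK}. Given coins with unknown biases $0=b_0\le b_1\le\dots\le b_J=1$, $O(\ln J)$ adaptive flips suffice to find, with probability at least $2/3$, an index $j$ such that $[b_{j-1},b_j]$ meets $[1/4,3/4]$. Let a flip of coin $j$ report whether $c_j+\sigma Z\ge k$, with a fresh $Z$. Each flip is $1/(2\sigma^2)$-CDP \cite{BS}, and a successful search returns a $\sigma$-close index.

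The $\sigma$-close indices are consecutive. Hence the median of $O(\ln(1/\gamma))$ independent searches is $\sigma$-close with probability $1-\gamma/2$. By composition, $\sigma^2=O(\ln J\,\ln(1/\gamma)/\rho)$ suffices.
\end{proof}

Set
\[
m=\lfloor n/2\rfloor,\qquad\pi_n=\Pr\big(\Bin(n,\tfrac12)=m\big)\ge\frac1{n+1},\qquad\gamma=\frac{\delta\pi_n}4,\qquad r=\sqrt{\frac m2\ln\frac2\gamma}.
\]
Let $A$ be the $\eps$-DP mechanism of Lemma~\ref{lem:bracket} with $\theta'=\theta$. On input $d$, the output distribution of \Exact\ is defined as follows.
\begin{enumerate}
\item Let $S=\{t:\rank_d(t)=m\}$ be the middle spacing.
\item Form a random dataset $y$ of size $m$ by tossing a fair coin for each position. Fill the heads positions from the $m$ smallest records of $d$ and the tails positions from the other $n-m$ records, sampling without replacement.
\item Write $S\setminus A(y)$ as a disjoint union of two intervals $S_1,S_2$, possibly empty. Define a measure on nonempty intervals by
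\[
\Lambda_d(E)=\frac{1-\alpha}{\pi_n}\sum_{i=1}^2\Pr(S_i\in E,\ S_i\ne\emptyset\mid d).
\]
\item The output law is $(1-\alpha)$ times the law of $A(d_1,\dots,d_m)$, plus $\Lambda_d$, with the remaining mass on the empty interval.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Privacy.} For every $t\in S$, $\rank_y(t)$ is the number of heads. By Hoeffding's inequality and Lemma~\ref{lem:bracket}(i), $S\subseteq A(y)$ with probability at least $1-2\gamma$. So for every $d$, the measure $\Lambda_d$ has mass at most $4\gamma/\pi_n=\delta\le\alpha$. In particular, the output law is well defined.

The probability of an event $E$ is $(1-\alpha)\Pr(A(d_1,\dots,d_m)\in E)$ plus a second term. This term lies in $[0,\delta]$ if $\emptyset\notin E$, and in $[\alpha-\delta,\alpha]$ if $\emptyset\in E$. Since $A$ is $\eps$-DP, the mechanism is $(\eps,\delta)$-DP.

\emph{Coverage.} Let $t=\med(P)$, and let $c_P$ be the probability that $A$ covers $t$ on a sample from $P^m$. The event $t\in S$ has probability $\pi_n$. Given this event, the records below $t$ and those above $t$ are independent i.i.d.\ samples from the two halves of $P$. Consequently $y$ has conditional law $P^m$. Hence
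\[
\cov(P)=(1-\alpha)c_P+\frac{1-\alpha}{\pi_n}\cdot\pi_n(1-c_P)=1-\alpha.
\]

\emph{Radius.} Let $K=2\sqrt n\,(2r+R+1)/m$, which has the stated order. Suppose $F_P(t-\theta)\ge\frac12+\frac K{2\sqrt n}$. By Hoeffding's inequality, the rank of $t-\theta$ in $(d_1,\dots,d_m)$ exceeds $m/2+r+R$ with probability at least $1-\gamma$. By Lemma~\ref{lem:bracket}(ii), $I_P(t)\le2\gamma+\delta\le\beta$. The other side is symmetric.

\emph{Optimality.} For fixed $\eps$ and $e^{-n}\le\delta\le n^{-2}$, this radius is $O(\sqrt{\ln(1/\delta)})$. Conversely, suppose $\Delta(M)=0$. By Theorem~\ref{thm:lower}, either $\bar K>\sqrt n/2\ge\frac12\sqrt{\ln(1/\delta)}$, or
\[
\frac{3\pi^2}{16}\bar K^2\ge\ln\frac2{n\delta}\ge\frac12\ln\frac1\delta.
\]
In both cases $K=\bar K-2s=\Omega(\sqrt{\ln(1/\delta)})$ for large $n$.
\end{proof}

\section{Details: Distributional assumptions}

\begin{proof}[Proof of Theorem~\ref{thm:density}(a)]
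Use the CDP mechanism of Lemma~\ref{lem:bracket} with $m=n$ and $\theta'=1/(nB)$. Let $\gamma\to0$ so slowly that $R=o(\sqrt n)$. Take the least $r$ with $\Pr(|\Bin(n,\frac12)-n/2|>r)\le\alpha-\gamma$, so that $r=(z_{\alpha/2}+o(1))\sqrt n/2$. Validity on $\pops$ follows from property (i) and a union bound.

For $P\in\pops_B$, the expected number of records within $\theta'$ of the median is at most $2$. By property (ii) and Markov's inequality,
\[
\cov(P)\le\gamma+2n^{-1/4}+\Pr\big(|\Bin(n,\tfrac12)-n/2|\le r+R+n^{1/4}\big)\to1-\alpha.
\]

Finally, $\theta'\le\theta$ for large $n$. So for any $P\in\pops$ and any $t$ as in Definition~\ref{def:gap}, property (ii) gives
\[
I_P(t)\le\gamma+\Pr\big(\Bin(n,\tfrac12+\tfrac K{2\sqrt n})\le n/2+r+R\big)\to\Phi(z_{\alpha/2}-K).
\]
The limit is below $\beta$ for every $K>z_{\alpha/2}+z_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}(b)]
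Let $v=v_n\to\infty$ so slowly that $v\le n^{1/8}$ and $v^2\rho n=o(\ln(nB))$, and put $w=v/\sqrt n$. Let $Q_-$ and $Q_+$ be uniform on $(0,1/4)$ and $(3/4,1)$, and let $P_*=(Q_-+Q_+)/2$.

Divide $[3/8,5/8]$ into $N=\lfloor B/(4w)\rfloor$ closed intervals of equal length. Note that $\ln(N/4)=\Omega(\ln(nB))$. For at least one of these intervals, say $T$, the event $E$ that $M_n$ has an endpoint in $T$ has probability at most $4/N$ under $P_*$. Fix $t\in T$, let $U$ be uniform on $T$, and put
\[
P_p=(1-w)\big(pQ_-+(1-p)Q_+\big)+wU\in\pops_B,\qquad q_n(p)=I_{P_p}(t).
\]

Suppose $|p-\frac12|\le w/2$. Then both $(1-w)p$ and $(1-w)(1-p)$ are below $\frac12$. So $\med(P_p)\in T$, and $P_p$ is at total variation distance $w$ from $P_*$. Couple the two samples so that they differ in $k\sim\Bin(n,w)$ records. By Lemma~\ref{lem:cdp} and convexity, the Kullback--Leibler divergence of the output law under $P_p$ from that under $P_*$ is at most $\rho\,\E k^2\le2\rho nv^2$. The data processing inequality then gives
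\[
\Pr\nolimits_{P_p}(E)\le\frac{2\rho nv^2+\ln2}{\ln(N/4)}\to0.
\]
Hence $|q_n(p)-(1-\alpha)|\le\Delta_B(M_n)+o(1)$, uniformly over these $p$.

Put $G_n(z)=q_n(p_n(z+v))-(1-\alpha)$. We have just shown that $|G_n|\le\Delta_B(M_n)+o(1)$ on $[-2v,0]$. For fixed $x>K$ and $p=p_n(x+v)$, we have $t-\theta\ge1/4$ and therefore
\[
F_{P_p}(t-\theta)\ge(1-w)p=\frac12+\frac{x+o(1)}{2\sqrt n}.
\]
So $G_n(x)\le-e^{-s^2}$ for large $n$.

Pass to a subsequence along which $\Delta_B(M_n)$ tends to its lower limit. By Lemma~\ref{lem:growth} and Montel's theorem, a further subsequence of $G_n$ converges locally uniformly to an entire function $G$ with $|G(z)|\le e^{(\im z)^2/2}$. This limit satisfies $|G|\le\liminf_n\Delta_B(M_n)$ on $(-\infty,0]$ and $G\le-e^{-s^2}$ on $[K,\infty)$. Lemma~\ref{lem:extrap} with $\lambda=1$ and $K_1=K$ completes the proof.
\end{proof}

\end{document}
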